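\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hist}{\mathcal{H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Regret Bound for\\ Non-Stationary Latent Auto-Regressive Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a latent auto-regressive (AR) bandit, the mean reward of each action is an affine function of a hidden Gaussian AR process. Trella et al.\ bound the dynamic regret of their algorithm, Latent AR LinUCB (LARL), by way of a linear dynamical system, an intermediate Kalman-filter agent and a Riccati equation. We give a short, self-contained proof of their theorem. It rests on one fact about the hidden process: its one-step prediction error is a centered scalar Gaussian whose variance is at most that of the process. The algorithm, the confidence radius and the failure probability are unchanged, and the leading constant drops from 8 to 2. The proof also gives a finite bound for every AR order, whereas the leading factor of the original bound is finite only for order one.
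\end{abstract}

\section{Introduction}

A stochastic multi-armed bandit has fixed reward means \citep{ls}. When the means move, guarantees usually depend on a limit on how far or how often they move \citep{besbes,garivier}. \citet{trella} replace this limit by a model, in which one hidden AR process, such as the burden felt by the user of a health app, drives all the means. Their algorithm LARL runs LinUCB with the last $s$ actions and rewards as its context. Their main result, Theorem~4.2, bounds its dynamic regret by three terms, which account for non-stationarity, learning and bias. (We use the numbering of their arXiv version.)

Our proof of this theorem starts from two observations. First, the bias appears unevaluated in both the confidence radius and the regret bound. We can therefore define it as a residual, and the analysis needs no description of the Kalman filter. Second, the variance factor in the non-stationarity term already bounds the long-run variance of the hidden process itself. So it is enough to know that the best predictor is no worse than a constant. What remains is the usual optimism argument, with one extra scalar error in each round.

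\textbf{Contributions.}
We prove a regret bound for LARL for every AR order and every Gaussian initial state (Theorem~\ref{thm:main}). The theorem of Trella et al.\ is a special case (Corollary~\ref{cor:source}). Beyond elementary facts about Gaussian variables, the only probabilistic tool is Markov's inequality, applied once to a stopped supermartingale. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.50\textwidth}p{0.42\textwidth}}
\toprule
Trella et al. & This paper\\
\midrule
Linear dynamical system, observability and an unrolled filter (3.2, 3.3, C.1) & The bias is a residual; unrolling serves only to match notation\\[2pt]
Comparison with an intermediate agent & Not needed\\[2pt]
Riccati equation and three checks of semidefiniteness (with B.6, B.7) & Conditioning reduces variance\\[2pt]
Norm concentration for sub-Gaussian vectors (B.3, B.4) & One scalar Chernoff bound\\[2pt]
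Cited self-normalized and determinant--trace inequalities (B.1, B.2) & One Gaussian integral, written out in full\\
\bottomrule
\end{tabular}
\caption{The steps of the original proof and what replaces them.}
\label{tab:compare}
\end{table}

\section{Related Works}

\subsection{Bandits With a Latent State}
The model, the algorithm and the three-term bound are due to \citet{trella}, and we know of no other proof of that bound. Their reward decomposition adapts one of \citet{gornet22}, who regress on an exogenous context. \citet{gornet24} predict the rewards of a linear Gaussian system from past rewards. For finite hidden chains, \citet{jin} also give LinUCB lagged actions and rewards, and \citet{listoltz} simplify the analysis of \citet{nelson} through a direct reduction to linear bandits. These papers study other models or algorithms.

\subsection{Linear Bandits}
Our tools from linear bandits are not new. The optimism argument and the supermartingale behind Lemma~\ref{lem:conf} are those of \citet{abbasi}, who use the method of mixtures \citep{robbins,delapena}. We bound the mixture integral from below instead of evaluating it, which avoids determinants. Treating a residual as misspecification, and paying for it with a wider confidence set, appears in \citet[Appendix~E]{lsw} and \citet[Appendix~E]{zanette}.

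\section{Problem Setting}

\subsection{Notation}
We write $\|v\|_M^2=v^\top Mv$, $e_j$ for a standard basis vector, and $\sigma_{\max}(M)$ for the operator norm. The history is $\Hist_t=\sigma(a_1,r_1,\dots,a_t,r_t)$. The horizon $T$, the window $s\ge1$, the regularizer $\lambda>0$ and the level $\delta\in(0,1)$ are fixed throughout.

\subsection{Latent Auto-Regressive Bandits}
\begin{definition}[Latent AR Bandit]
Let $\A$ be a finite set of actions. In round $t=1,2,\dots$ the agent chooses an $\Hist_{t-1}$-measurable action $a_t$ and sees only $r_t=r_t(a_t)$, where
\[
z_t=\gamma_0+\sum_{j=1}^k\gamma_jz_{t-j}+\xi_t,
\qquad
r_t(a)=\mu_a+\beta_az_t+\epsilon_t(a).
\]
The Gaussian initial vector $(z_0,\dots,z_{1-k})$ and all the noises $\xi_t\sim\mathcal N(0,\sigma_z^2)$ and $\epsilon_t(a)\sim\mathcal N(0,\beta_a^2\sigma_r^2)$ are independent.
\end{definition}

Like Trella et al., we use the measurement $y_t=(r_t-\mu_{a_t})/\beta_{a_t}$, so each $\beta_a$ is nonzero. Put $B=\max_a|\beta_a|$.

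\subsection{The Prediction Error}
Let $\hat z_t=\E[z_t\mid\Hist_{t-1}]$ and $u_t=z_t-\hat z_t$.

\begin{lemma}[Prediction Error]\label{lem:err}
Given $\Hist_{t-1}$, the error $u_t$ has law $\mathcal N(0,p_t)$. The number $p_t$ is deterministic, does not depend on the policy, and is at most $\Var(z_t)$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:err}. \end{proof}

We set $p=\max_{t\le T}p_t$.

\subsection{Reduction to a Linear Contextual Bandit}
The context of LARL has dimension $d=2s|\A|+1$:
\[
\Phi_t=\big(r_{t-s}e_{a_{t-s}}^\top,\dots,r_{t-1}e_{a_{t-1}}^\top,\;e_{a_{t-s}}^\top,\dots,e_{a_{t-1}}^\top,\;1\big)^\top .
\]
Blocks that refer to times before round 1 are zero. Fix \emph{any} vectors $\theta_a\in\mathbb R^d$, and define the bias as the residual
\[
b_t(a)=\mu_a+\beta_a\hat z_t-\Phi_t^\top\theta_a .
\]
The mean reward $m_t(a)=\mu_a+\beta_az_t$ then satisfies
\begin{equation}\label{eq:split}
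m_t(a)=\Phi_t^\top\theta_a+b_t(a)+\beta_au_t .
\end{equation}
This identity is the whole reduction. The rest of this subsection is used only to translate our bound into the notation of Trella et al.

Let $\vec z_t=(z_t,\dots,z_{t-k+1})^\top$, and let $\Gamma$ be the companion matrix, so that $\vec z_t=\Gamma\vec z_{t-1}+(\gamma_0+\xi_t)e_1$. Put $c_a=\beta_ae_1$ and $C=e_1^\top$. Trella et al.\ work in \emph{steady state} (their Lemmas~3.3 and~A.2 and Appendix~C.2). This means that $\tilde z_t=\E[\vec z_t\mid\Hist_{t-1}]$ has the same error covariance $P$ for all $t\geq1$, so that $p_t=p=P_{11}$, and that for a fixed gain $K$,
\begin{equation}\label{eq:filter}
\tilde z_{t+1}=F\tilde z_t+\Gamma Ky_t+\gamma_0e_1,\qquad F=\Gamma-\Gamma KC .
\end{equation}

\begin{lemma}[Steady State]\label{lem:steady}
In steady state the following hold.
\begin{enumerate}
\item[(i)] If $\Gamma$ has spectral radius less than 1, then $p\le\sigma_z^2\sum_{j\ge0}(e_1^\top\Gamma^je_1)^2<\infty$.
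\item[(ii)] The $\theta_a$ can be chosen so that $b_t(a)=\langle c_a,F^s\tilde z_{t-s}\rangle$ for all $t>s$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:steady}. \end{proof}

The expression in (ii) is their bias $b_t(a,s)$. For $t\le s$ it refers to times before round 1, and we read it as the residual, which is the value their reward decomposition forces.

\subsection{Assumptions}
\begin{assumption}[Constants of the Radius]\label{ass}
The constants $S_a$, $R_a>0$ and $L$ satisfy
\[
\|\theta_a\|\le S_a,\qquad
\beta_a^2(p+\sigma_r^2)\le R_a^2,\qquad
\mathbb P\Big(\max_{t\le T}\|\Phi_t\|^2>L\Big)\le\delta/3 .
\]
\end{assumption}
These are the defining properties of $S_a$, $R$ and $L(s,\delta/3)$ in \citet[Assumption~3.5, Lemmas~A.3 and~A.1]{trella}. One may take all the $R_a$ equal. Such constants always exist, and Appendix~\ref{app:disc} gives an explicit $L$.

\subsection{Regret}
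The dynamic oracle knows $z_t$ and plays $a_t^*\in\arg\max_am_t(a)$. The regret is the random variable
\[
\mathrm{Regret}(T)=\sum_{t=1}^T\big(m_t(a_t^*)-m_t(a_t)\big).
\]

\section{Analysis of LinUCB for Latent AR Bandits}

Let $J_{a,t}=\{j\le t:a_j=a\}$ and $n_{a,t}=|J_{a,t}|$. LARL keeps a ridge estimate for each action:
\[
V_{a,t}=\lambda I+\sum_{j\in J_{a,t}}\Phi_j\Phi_j^\top,\qquad
\hat\theta_{a,t}=V_{a,t}^{-1}\sum_{j\in J_{a,t}}r_j\Phi_j .
\]
Its confidence radius, which Trella et al.\ call $\beta_{a,t}(2\delta/3)$, is
\begin{equation}\label{eq:radius}
\rho_{a,t}=R_a\sqrt{d\log\frac{1+n_{a,t}L/\lambda}{\delta/3}}+\sqrt\lambda\,S_a+\tau_{a,t}\sqrt{\sum_{j\in J_{a,t}}b_j(a)^2},
\qquad
\tau_{a,t}^2=\sum_{j\in J_{a,t}}\|\Phi_j\|_{V_{a,t}^{-1}}^2 .
\end{equation}
Breaking ties by a fixed rule, it plays an action that maximizes
\[
U_t(a)=\max\big\{\Phi_t^\top\theta:\|\theta-\hat\theta_{a,t-1}\|_{V_{a,t-1}}\le\rho_{a,t-1}\big\}
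=\Phi_t^\top\hat\theta_{a,t-1}+\rho_{a,t-1}\|\Phi_t\|_{V_{a,t-1}^{-1}} .
\]

\subsection{Confidence Set}
\begin{lemma}[Confidence Set]\label{lem:conf}
Under Assumption~\ref{ass}, with probability at least $1-2\delta/3$,
\[
\|\hat\theta_{a,t}-\theta_a\|_{V_{a,t}}\le\rho_{a,t}\qquad\text{for all $a\in\A$ and all $0\le t\le T$.}
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:conf}. \end{proof}

\subsection{Regret Bound}
Each summand of \eqref{eq:split} contributes one term of the bound. Write $\rho=\max_a\rho_{a,T-1}$, which is $\beta_T(2\delta/3)$ in the notation of Trella et al.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, with probability at least $1-\delta$, LARL satisfies
\[
\mathrm{Regret}(T)\le 2B\sqrt{2p\log(6/\delta)}\;T
+2\rho\sqrt{T\sum_{t=1}^T\|\Phi_t\|_{V_{a_t,t-1}^{-1}}^2}
+2\sum_{t=1}^T\max_a|b_t(a)| .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

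\begin{corollary}[Theorem 4.2 of Trella et al.]\label{cor:source}
In steady state, take $\theta_a$ as in Lemma~\ref{lem:steady}(ii) and let Assumption~\ref{ass} hold. Suppose $\sigma_{\max}(\Gamma)<1$, so that the first term below is defined. Then with probability at least $1-\delta$,
\begin{align*}
\mathrm{Regret}(T)\le{}&8\max_a\|c_a\|\sqrt{\frac{\sigma_z^2}{1-\sigma_{\max}(\Gamma)^2}}\sqrt{2(k+\log(3/\delta))}\;T\\
&+2\beta_T(2\delta/3)\sqrt{T\sum_{t=1}^T\|\Phi_t\|_{V_{a_t,t-1}^{-1}}^2}
+2\sum_{t=1}^T\max_a|b_t(a,s)| .
\end{align*}
The same holds with 2 in place of 8.
\end{corollary}
\begin{proof}
The last two terms are those of Theorem~\ref{thm:main}. For the first, $B=\max_a\|c_a\|$ and $\log(6/\delta)\le k+\log(3/\delta)$. Lemma~\ref{lem:steady}(i) gives $p\le\sigma_z^2\sum_{j\ge0}\sigma_{\max}(\Gamma)^{2j}=\sigma_z^2/(1-\sigma_{\max}(\Gamma)^2)$.
\end{proof}

For $k\ge2$ the second row of $\Gamma$ is $e_1^\top$. Hence $\sigma_{\max}(\Gamma)\ge1$, and the denominator in the original bound is not positive. Theorem~\ref{thm:main} covers these orders too. By Lemma~\ref{lem:steady}(i), for every fixed stable $\Gamma$ its first term in steady state is $O\big(B\sigma_zT\sqrt{\log(6/\delta)}\big)$. This is the dependence on $\sigma_z$ and $T$ that Trella et al.\ describe.

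\section{Conclusion and Future Work}
The regret bound for LARL follows from the identity \eqref{eq:split}, optimism and two exponential moment estimates. The AR dynamics are needed only to bound the single number $p$ and to give the bias a closed form.

\subsection{Future Work}
As in the original theorem, the radius \eqref{eq:radius} contains the biases $b_j(a)$, which depend on unknown parameters. An equally short analysis for a radius computed from the data alone would be useful.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:err}}\label{app:err}
We have $y_t=z_t+v_t$ with $v_t=\epsilon_t(a_t)/\beta_{a_t}$. Condition on the whole latent path and on the reward noises before round $t$. This fixes $a_t$, and $v_t$ is then $\mathcal N(0,\sigma_r^2)$ whichever action it is. So the $v_t$ are i.i.d.\ and independent of the latent path, and $(z_t,y_t)_t$ is a Gaussian process whose law does not depend on the policy.

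Since $a_t$ is $\Hist_{t-1}$-measurable and $r_t=\mu_{a_t}+\beta_{a_t}y_t$, induction gives $\Hist_t=\sigma(y_1,\dots,y_t)$. Thus $u_t$ is the residual of the orthogonal projection of $z_t$ on $1,y_1,\dots,y_{t-1}$. It is centered Gaussian, is independent of $\Hist_{t-1}$, and has variance at most $\Var(z_t)$. \qed

\subsection{Proof of Lemma~\ref{lem:steady}}\label{app:steady}
(i) We have $p=p_t\le\Var(z_t)$ for every $t$, and
\[
z_t=e_1^\top\Gamma^t\vec z_0+\sum_{j=0}^{t-1}(e_1^\top\Gamma^je_1)(\gamma_0+\xi_{t-j}).
\]
Take variances and let $t\to\infty$, using that $\Gamma^t\to0$ geometrically.

(ii) Since $\beta_a\hat z_t=\langle c_a,\tilde z_t\rangle$, applying \eqref{eq:filter} $s$ times, as in \citet{gornet22} and \citet{trella}, gives
\[
\mu_a+\beta_a\hat z_t-\langle c_a,F^s\tilde z_{t-s}\rangle
=\mu_a+\sum_{j=1}^s\big\langle c_a,F^{j-1}(\Gamma Ky_{t-j}+\gamma_0e_1)\big\rangle .
\]
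The constant 1 and each $y_{t-j}=\sum_{a'}\mathbb I[a_{t-j}=a'](r_{t-j}-\mu_{a'})/\beta_{a'}$ are fixed linear functions of $\Phi_t$. So the right side equals $\Phi_t^\top\theta_a$ for a fixed $\theta_a$. \qed

\subsection{Proof of Lemma~\ref{lem:conf}}\label{app:conf}
Fix $a$, and drop it from the subscripts of $J,n,V$ and $R$. Let $\varepsilon_j=\beta_au_j+\epsilon_j(a)$. By Lemma~\ref{lem:err}, given $\Hist_{j-1}$ it is centered Gaussian with variance $\beta_a^2(p_j+\sigma_r^2)\le R^2$. By \eqref{eq:split}, $r_j=\Phi_j^\top\theta_a+b_j(a)+\varepsilon_j$ whenever $a_j=a$. Hence $N_t=\sum_{j\in J_t}\varepsilon_j\Phi_j$ is $\Hist_t$-measurable, and
\[
V_t(\hat\theta_{a,t}-\theta_a)=N_t-\lambda\theta_a+\sum_{j\in J_t}b_j(a)\Phi_j .
\]
Take $V_t^{-1}$-norms. The left side becomes $\|\hat\theta_{a,t}-\theta_a\|_{V_t}$. The second term on the right contributes at most $\sqrt\lambda S_a$, because $V_t\succeq\lambda I$. The third contributes at most $\tau_{a,t}\big(\sum_{j\in J_t}b_j(a)^2\big)^{1/2}$, by the triangle and Cauchy--Schwarz inequalities. It remains to bound $\|N_t\|_{V_t^{-1}}$.

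Define
\[
M_t=\int_{\mathbb R^d}\exp\Big(\frac{w^\top N_t}{R}-\frac12\|w\|_{V_t}^2\Big)\,dw,
\qquad M_0=(2\pi/\lambda)^{d/2}.
\]
Round $t$ multiplies the integrand by $\exp(x\varepsilon_t/R-x^2/2)$, where $x=\mathbb I[a_t=a]\,w^\top\Phi_t$ is $\Hist_{t-1}$-measurable. This factor has conditional mean at most 1, so $M_t$ is a supermartingale by Tonelli's theorem. By Lemma~\ref{lem:ville}, $M_t/M_0\le(3/\delta)^{d/2}$ for all $t\le T$, except with probability
\[
(\delta/3)^{d/2}\le(\delta/3)^{|\A|}\le\frac{\delta}{3|\A|}.
\]
So with probability at least $1-2\delta/3$, this bound holds for every action and also $\max_{t\le T}\|\Phi_t\|^2\le L$.

On that event, $\|h\|_{V_t}^2\le(\lambda+n_tL)\|h\|^2$ for all $h$. Substituting $w=V_t^{-1}N_t/R+h$ gives
\[
\Big(\frac3\delta\Big)^{d/2}\ge\frac{M_t}{M_0}
=\exp\Big(\frac{\|N_t\|_{V_t^{-1}}^2}{2R^2}\Big)\frac1{M_0}\int_{\mathbb R^d}e^{-\|h\|_{V_t}^2/2}\,dh
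\ge\exp\Big(\frac{\|N_t\|_{V_t^{-1}}^2}{2R^2}\Big)\Big(1+\frac{n_tL}{\lambda}\Big)^{-d/2}.
\]
Taking logarithms bounds $\|N_t\|_{V_t^{-1}}$ by the first term of \eqref{eq:radius}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
The quantity $\tau_{a,t}^2=\tr\big(V_{a,t}^{-1}(V_{a,t}-\lambda I)\big)=d-\lambda\tr V_{a,t}^{-1}$ is nondecreasing in $t$. Hence so is $\rho_{a,t}$, and $\rho_{a,t-1}\le\rho$ for $t\le T$. On the event of Lemma~\ref{lem:conf},
\[
\Phi_t^\top\theta_{a_t^*}\le U_t(a_t^*)\le U_t(a_t)\le\Phi_t^\top\theta_{a_t}+2\rho\|\Phi_t\|_{V_{a_t,t-1}^{-1}} .
\]
With \eqref{eq:split}, this gives
\begin{equation}\label{eq:round}
m_t(a_t^*)-m_t(a_t)\le2B|u_t|+2\rho\|\Phi_t\|_{V_{a_t,t-1}^{-1}}+2\max_a|b_t(a)| .
\end{equation}

Let $\bar u=\frac1T\sum_{t\le T}|u_t|$. By convexity and Lemma~\ref{lem:err}, for every $\alpha>0$,
\[
\E e^{\alpha\bar u}\le\frac1T\sum_{t=1}^T\E e^{\alpha|u_t|}\le2e^{\alpha^2p/2}.
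\]
Markov's inequality with $\alpha=\sqrt{2\log(6/\delta)/p}$ shows that $\bar u\le\sqrt{2p\log(6/\delta)}$, except with probability $\delta/3$. (If $p=0$, then $\bar u=0$ almost surely.) Both events hold together with probability at least $1-\delta$. On their intersection, sum \eqref{eq:round} over $t$ and apply Cauchy--Schwarz to the middle term. \qed

\section{Auxiliary Lemma}
\begin{lemma}[\citealp{ville}]\label{lem:ville}
If $(M_t)_{0\le t\le T}$ is a nonnegative supermartingale with constant $M_0>0$, then $\mathbb P(\max_{t\le T}M_t\ge cM_0)\le1/c$ for every $c>0$.
\end{lemma}
\begin{proof}
Stop when $M_t$ first reaches $cM_0$, or at time $T$ if it never does. The stopped value has mean at most $M_0$. Apply Markov's inequality to it.
\end{proof}

\section{Discussion on the Original Statement}\label{app:disc}
The proofs above do not depend on this appendix.

\paragraph{The context bound.}
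Trella et al.\ introduce $L$ as a constant that bounds $\|\Phi_t\|^2$ in all rounds with high probability, and Assumption~\ref{ass} uses this property. To get a value, let $m=\max_{t\le T}|\E z_t|$ and $v=\sigma_r^2+\max_{t\le T}\Var(z_t)$. We have $\|\Phi_t\|^2\le1+s+s\max_{j\le T}r_j^2$ and $|r_j|\le\max_a|\mu_a|+B|y_j|$. A union bound over the Gaussian variables $y_j$ shows that
\[
L=1+s+s\Big(\max_a|\mu_a|+Bm+B\sqrt{2v\log(6T/\delta)}\Big)^2
\]
works for every policy. Some dependence on $T$ is unavoidable when $\sigma_r>0$, because the rewards are then almost surely unbounded. The expression in the proof of their Lemma~A.1 comes from a single-round estimate and does not have the stated property for large $T$, so we make no claim for that expression. Since $L$ enters \eqref{eq:radius} inside a logarithm, the factor $\log T$ adds only a term of order $\log\log T$ to that logarithm.

\paragraph{Steady state.}
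Theorem~\ref{thm:main} allows any Gaussian initial state. The original bound cannot, so Corollary~\ref{cor:source} keeps the steady-state convention of Trella et al. To see this, take $T=k=1$, $\gamma_0=0$, $\gamma_1=1/2$, two actions with $\mu_a=0$ and $\beta_a=\pm1$, and $z_0\sim\mathcal N(0,\Sigma_0)$. The regret is $2|z_1|$ with probability $1/2$. With the steady-state values of $R$ and $\theta_a$, the original bound does not depend on $\Sigma_0$. It therefore fails for $\delta<1/2$ once $\Sigma_0$ is large.

\paragraph{Simultaneous events.}
The original proof applies a single-round tail bound in all $T$ rounds, and a single-action confidence set to all actions, without enlarging the failure probability. The argument here closes both gaps at no cost in the bound. Convexity controls the average $\bar u$ directly, and the exponent $d/2>|\A|$ pays for the union over actions.

\end{document}
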